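# Dimension-Free Leave-One-Out Guarantees for Nearest Neighbor Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbor (NN) anomaly detector raises an alarm when a new observation is far from the training sample. Its false alarm rate is usually estimated by leaving one point out. In a general metric space the error of this estimate has been controlled only in mean square, and exponential bounds have required a restriction on the dimension. We remove that restriction. For the standard $k$-NN detectors and the binary $k$-NN classifier, with $k\le n/4$, we show that the leave-one-out estimate errs by more than $t$ with probability at most $5\exp\{-c\,(nt/k)\log(1+t\sqrt k)\}$. The constant $c$ is absolute, and the space and the distribution are arbitrary. An example on the real line shows that the exponent is optimal, up to a constant factor, for $t$ between $k/n$ and a small constant. The case $k=1$ gives the exponential bound for the Good–Turing estimator in metric spaces that was left open by Maurer. We also obtain guarantees for alarm thresholds and metrics that are selected from the data.

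## 1 Introduction

An anomaly detector is trained on a sample and then flags new observations that look unlike it. Its false alarm rate is the probability of flagging a fresh draw from the training distribution. This rate depends on the sample, and the user needs to know it for the sample at hand.

There are two common ways to estimate it. The first holds out part of the data. Hoeffding's inequality then applies, but to a detector trained on fewer points. The second scores each training point against all the others. This leave-one-out estimate uses the whole sample, and it is the usual way to calibrate NN detectors [21]. For the detector that flags points farther than $r$ from every training point, the false alarm rate is the *missing mass* at scale $r$, and its leave-one-out estimate is the Good–Turing estimator [13, 16].

The known guarantees for leave-one-out fall into two groups. Mean square bounds hold in any space [11, 16, 20], but give confidence intervals whose width grows like $\delta^{-1/2}$ at confidence $1-\delta$. They are of little use when many thresholds, metrics or feature sets are compared. Exponential bounds [6, 10, 11, 16] limit, through the geometry of the space or the distribution, how many points can share one neighbor. In $\mathbb R^d$ this costs a factor exponential in $d$. Maurer [16] shows that without such a condition the missing mass need not concentrate at all, and leaves open an exponential bound on the error of its Good–Turing estimate. For NN classification, the same gap goes back to Devroye and Wagner [11].

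In this paper we close the gap for both problems. We first prove a sub-Gaussian bound, with variance of order $k/n$, for every rule that uses only $k$ neighbors. Next we improve the variance to $\sqrt k/n$ for monotone rules, which include the standard detectors and the binary majority vote, and we give a matching lower bound. Finally, we treat thresholds and models that are chosen from the data.

## 2 NN-methods and Known Guarantees

Let $\rho_1\le\dots\le\rho_k$ be the distances from a test point to its $k$ nearest training points. An *NN score* is a function $\varphi(\rho_1,\dots,\rho_k)$ that is non-decreasing in each argument. The associated detector flags the point when the score exceeds a threshold $r$. Examples are the $k$th distance [18], the average distance [1], and the empirical distance-to-measure $(k^{-1}\sum_j\rho_j^q)^{1/q}$ [8].

For labels in $\{-1,+1\}$, let $Y_{(j)}$ be the label of the $j$th neighbor. A *weighted $k$-NN classifier* predicts $+1$ when $\sum_{j\le k}w_jY_{(j)}>0$, where $w_1\ge\dots\ge w_k\ge0$. Equal weights give the majority vote.

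Table 1 compares the closest earlier bounds with ours.

**Table 1.** Order of the leave-one-out error at confidence $1-\delta$. Here $L=\log(2/\delta)$, and $\gamma_d$ is a geometric constant exponential in $d$.

| Source | Rule | Space | Error |
|---|---|---|---|
| Rogers and Wagner [20] | classifiers using $k$ neighbors | any | $\sqrt{k/(n\delta)}$ |
| Devroye and Wagner [11] | majority vote | any | $\sqrt{\sqrt k/(n\delta)}$ |
| Devroye and Wagner [11] | majority vote | $\mathbb R^d$ | $(k\gamma_dL/n)^{1/3}$ |
| Maurer [16] | 1-NN detector | any | $\sqrt{1/(n\delta)}$ |
| Theorem 3.5 | any rule using $k$ neighbors | any | $\sqrt{kL/n}$ |
| Theorem 3.6 | monotone rules | any | $\sqrt{\sqrt k\,L/n}+kL/n$ |

Dimension-free exponential bounds are known for other estimators. Maurer [16] gives a biased martingale estimator of the missing mass. Bax, Weng and Tian [2] combine several hold-out estimates to certify a $k$-NN classifier within $O(\sqrt{(k+\log n)/n})$ at fixed confidence. Neither result covers leave-one-out itself.

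The general leave-one-out theory of Chatterjee, Diaconis and Holmes [7] is again in mean square. High-probability bounds under uniform stability [4, 5, 12] do not apply here, because one training point can change an NN rule almost everywhere (Section 3.4).

## 3 Theoretical Analysis

We first bound the leave-one-out error by the sensitivity of the rule to random deletions. We then bound that sensitivity and derive the tail inequalities. Proofs are deferred to the Appendix.

### 3.1 Problem Setup

Let $S=\{Z_1,\dots,Z_n\}$ be an i.i.d. sample from a distribution $P$ on a measurable space $\mathcal Z$. Let $\rho:\mathcal Z^2\to[0,\infty)$ be measurable. It need not be symmetric or satisfy the triangle inequality.

Each point $z$ orders the training points by $\rho(z,\cdot)$. Ties are broken by independent uniform marks, which we regard as part of the observations. In particular, the $Z_i$ are almost surely distinct.

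A *loss* assigns a number $\ell(z,A)\in[0,1]$ to each test point $z$ and finite training set $A$.

**Definition 3.1 (Risk and leave-one-out estimate).** Put $R(A)=\int\ell(z,A)\,dP(z)$, and
$$R=R(S),\qquad \hat R=\frac1n\sum_{i=1}^n\ell(Z_i,S\setminus\{Z_i\}).$$

We assume nothing about $P$. Our two assumptions concern the loss.

- **Assumption (A1), locality.** $\ell(z,A)$ is a measurable function of $z$ and the first $\min(k,|A|)$ points of $A$ in the order of $z$.
- **Assumption (A2), monotonicity.** For each $z$ there is a partition $\mathcal Z=\mathcal Z_z^+\cup\mathcal Z_z^-$ with the following property. For every $A$, adding a point of $\mathcal Z_z^+$ does not decrease $\ell(z,A)$, and adding a point of $\mathcal Z_z^-$ does not increase it.

For a detector, $\ell$ is the indicator of an alarm, with missing distances set to $+\infty$. Then $R$ is the false alarm rate. Adding a point cannot increase any $\rho_j$, so (A2) holds with $\mathcal Z_z^-=\mathcal Z$.

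For a weighted classifier, $\ell$ is the indicator of a mistake, with missing labels set to $0$. Put $w_{k+1}=0$. Inserting a label $+1$ at position $j\le k$ changes the vote by
$$w_j-\sum_{i=j}^k(w_i-w_{i+1})Y_{(i)}\ \ge\ 0.$$
Symmetrically, inserting a label $-1$ cannot increase the vote. So (A2) holds with the partition by label.

### 3.2 Bounds in terms of instability

**Definition 3.2 (Instability).** Let $p\in(0,1/2]$, and let $H$ be a set of *protected* points. Let $T$ contain each point of $A\setminus H$ independently with probability $p$. Define
$$s_p(z,A,H)=\mathbb E_T\max_{T'\subseteq T}\big|\ell(z,A)-\ell(z,A\setminus T')\big|,$$
$$\Gamma_p(S,H)=\int s_p(z,S,H)\,dP(z)+\frac1n\sum_{i=1}^ns_p(Z_i,S\setminus\{Z_i\},H).$$

The first result holds for every measurable loss.

**Proposition 3.3.** *Let $p\in(0,1/2]$ and $L>0$. With probability at least $1-2e^{-L}$, simultaneously for all $H\subseteq S$,*
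$$|\hat R-R|\le\frac{4L+1}{pn}+p+\frac{6|H|}{n}+8\,\Gamma_p(S,H).$$

The proof averages a hold-out statistic over all hold-out sets, as Blum, Kalai and Langford [3] do over folds. It then applies a change of measure of the kind used in PAC-Bayesian bounds. The measure being changed is the law of the hold-out set, which we tilt toward points with large leave-one-out loss. The tilt may depend on the sample, and so may $H$.

Under (A1), $\Gamma_p(S,\emptyset)\le2kp$ for every sample. Under (A2), protecting a few neighborhoods reduces $k$ to $\sqrt k$.

**Proposition 3.4.** *Assume (A1) and (A2). Let $p\in(0,1/2]$ and $\lambda\ge1$, and let $m\ge1$ be an integer with $4km\le n$. With probability at least $1-3\lambda^{-m}$, there is $H\subseteq S$ such that*
$$|H|\le2k(m-1)\qquad\text{and}\qquad\Gamma_p(S,H)\le18\lambda p\sqrt k.$$

The factor $\sqrt k$ has the same origin as the bound of O'Donnell and Servedio [17] on the influence of monotone decision trees. Discarding a small exceptional set to gain an exponential tail is the idea of the deletion method for random graphs [15, 19].

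### 3.3 Leave-one-out for NN-methods: tail guarantees

**Theorem 3.5.** *Under (A1), with probability at least $1-\delta$,*
$$|\hat R-R|\le20\sqrt{\frac{k\log(2/\delta)}{n}}.$$

Our main result is stated in terms of the rate function
$$I(t)=\frac{nt}{k}\log\big(1+t\sqrt k\big).$$

**Theorem 3.6.** *Assume (A1), (A2) and $k\le n/4$. For all $t>0$,*
$$\mathbb P\big(|\hat R-R|>t\big)\le5\exp\{-10^{-4}I(t)\}.\tag{1}$$
*Moreover, for all $L\ge1$, with probability at least $1-5e^{-L}$,*
$$|\hat R-R|\le90\sqrt{\frac{\sqrt k\,L}{n}}+\frac{12kL}{n}.\tag{2}$$

The rate function cannot be improved, even in one dimension.

**Theorem 3.7.** *There are absolute constants $c,C>0$ such that the following holds whenever $k/n\le t\le10^{-6}$. For some distribution on $\mathbb R$, the $k$th-distance detector with threshold $1/2$ satisfies*
$$\mathbb P(\hat R-R>t)\ge c\exp\{-CI(t)\}.$$

**Remark.** The tail is Gaussian, with variance of order $\sqrt k/n$, up to $t=k^{-1/2}$. Beyond that it is of Poisson type. If $k\le n^{2/3}$, then $I(k/n)\le\log2$. In that case, for large $n$, the condition $t\ge k/n$ excludes only deviations that occur with constant probability.

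Taking $k=1$ in Theorem 3.5 settles the question about the missing mass.

**Corollary 3.8.** *Let $X_1,\dots,X_n$ be i.i.d. from a Borel distribution $P$ on a separable metric space, and let $r\ge0$. With probability at least $1-\delta$,*
$$\Big|\,P\{x:\min_i\rho(x,X_i)>r\}-\frac1n\#\{i:\min_{j\ne i}\rho(X_i,X_j)>r\}\Big|\le20\sqrt{\frac{\log(2/\delta)}n}.$$

In practice the threshold is itself a quantile of the leave-one-out scores. Write $R_r$ and $\hat R_r$ for the false alarm rate and its estimate at threshold $r$.

**Corollary 3.9.** *Fix an NN score with $k\le n/6$, and let $L=\log(11n/\delta)$. For an absolute constant $C$, with probability at least $1-\delta$,*
$$\sup_r|\hat R_r-R_r|\le C\left(\sqrt{\frac{\sqrt k\,L}{n}}+\frac{kL}{n}\right).$$

Thus any threshold that flags at most a fraction $\alpha$ of the training points has false alarm rate at most $\alpha$ plus this bound. To keep the dimension out, the proof conditions on one sample point at a time and takes a union bound over the sample, as Gu, Akoglu and Rinaldo [14] do for NN radii.

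A union bound in (2) also gives a guarantee for model selection.

**Corollary 3.10.** *Let $\mathcal F$ be a finite family of weighted NN classifiers. Each may have its own dissimilarity, and each uses at most $k\le n/4$ neighbors. Let $\hat f$ minimize the leave-one-out error, and put $L=\log(5|\mathcal F|/\delta)$. With probability at least $1-\delta$, the risks satisfy*
$$R_{\hat f}\le\min_{f\in\mathcal F}R_f+180\sqrt{\frac{\sqrt k\,L}n}+\frac{24kL}n.$$

For example, selecting $s$ of $d$ features by leave-one-out has $L\le s\log d+\log(5/\delta)$.

### 3.4 An illustrative example

The following construction, essentially Maurer's [16], shows why $\hat R$ and $R$ cannot be analyzed separately. In $\mathbb R^d$ with $d\ge n^2$, put mass $1/n$ at the origin and spread the rest uniformly over the standard basis vectors. Use the 1-NN detector with $r=1.2$.

If the origin is sampled, then $R=0$. Otherwise $R\ge1-2/n$. Both cases have constant probability, so $R$ does not concentrate, and one observation can move it by almost $1$. Corollary 3.8 says that $\hat R$ follows it nonetheless.

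The same construction shows why protected points are needed. Give the origin mass $k/n$ and use the $k$th-distance detector. With probability of order $k^{-1/2}$, the origin is sampled exactly $k$ times. Deleting any copy then triggers an alarm at every unsampled basis vector, so $\Gamma_p(S,\emptyset)$ is of order $\min(1,kp)$. Protecting the $k$ copies removes this instability.

## 4 Conclusions

We have shown that leave-one-out estimates for NN-methods obey exponential inequalities with no condition on the space or the distribution. For monotone rules we have identified the worst-case exponent, up to a constant factor, for deviations between $k/n$ and a small constant. It is already attained on the real line.

We have not optimized the constants. For $k>n^{2/3}$ and $t<k/n$ we do not claim that (1) is sharp, and mean square bounds can be better there. Plurality votes among three or more classes need not satisfy (A2), so for them we obtain only Theorem 3.5.

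## Appendix A: Proofs

### A.1 Proof of Proposition 3.3

Put $\varepsilon=p/2\le1/4$. We identify sample points with their indices and write $S_{-T}=S\setminus T$. Define
$$W=\sum_{T\subseteq[n]}\varepsilon^{|T|}(1-\varepsilon)^{n-|T|}\prod_{i\in T}\frac{1+\ell(Z_i,S_{-T})}{1+R(S_{-T})}.$$
For fixed $T$, given $S_{-T}$, the factors of the product are independent with mean one. Hence $\mathbb EW=1$, and $\log W\le L$ with probability at least $1-e^{-L}$.

The rest of the argument is deterministic. Fix a sample with $\log W\le L$ and $\hat R\ge R$, and fix any $H\subseteq S$.

*Step 1: change of measure.* Let $\ell_i=\ell(Z_i,S\setminus\{Z_i\})$ and $b_i=(1+\ell_i)/(1+R)\in[1/2,2]$. Let $\pi$ be the law of a random set $T$ that avoids $H$ and contains each $i\notin H$ independently with probability
$$\pi_i=\frac{\varepsilon b_i}{1-\varepsilon+\varepsilon b_i}\le p.$$
Keeping only the terms of $W$ with $T\cap H=\emptyset$ gives
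$$W\ge(1-\varepsilon)^{|H|}\prod_{i\notin H}\big(1+\varepsilon(b_i-1)\big)\cdot\mathbb E_\pi e^{\Delta(T)},\tag{3}$$
where
$$\Delta(T)=\sum_{i\in T}\log\frac{1+\ell(Z_i,S_{-T})}{1+\ell_i}-|T|\log\frac{1+R(S_{-T})}{1+R}.$$

We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$. Also $\sum_{i=1}^n(b_i-1)=n(\hat R-R)/(1+R)$. So the logarithm of the factor in front of the expectation in (3) is at least
$$\tfrac12\varepsilon n(\hat R-R)-\varepsilon^2n-3\varepsilon|H|.\tag{4}$$

*Step 2: the cost of deleting $T$.* The map $x\mapsto\log(1+x)$ is 1-Lipschitz on $[0,1]$. By Jensen's inequality,
$$-\log\mathbb E_\pi e^{\Delta}\le\mathbb E_\pi\sum_{i\in T}|\ell(Z_i,S_{-T})-\ell_i|+\mathbb E_\pi\big[|T|\,|R(S_{-T})-R|\big].$$
Since $\pi_i\le p$, we can couple $T$ to be a subset of the random set in Definition 3.2. Conditioning on $i\in T$ leaves the law of $T\setminus\{i\}$ unchanged. So the first term is at most $p\sum_is_p(Z_i,S\setminus\{Z_i\},H)$.

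For the second term, write $|T|\le2pn+(|T|-2pn)_+$. The mean and the variance of $|T|$ are at most $pn$. Using $(x-a)_+\le x^2/(4a)$ for $a>0$,
$$\mathbb E_\pi(|T|-2pn)_+\le\mathbb E_\pi\big(|T|-\mathbb E_\pi|T|-pn\big)_+\le\tfrac14.$$
The second term is therefore at most $2pn\int s_p(z,S,H)\,dP(z)+1/4$. Altogether,
$$-\log\mathbb E_\pi e^\Delta\le2pn\,\Gamma_p(S,H)+\tfrac14.\tag{5}$$

*Step 3: conclusion.* By (3)–(5),
$$\tfrac12\varepsilon n(\hat R-R)\le L+\tfrac14+\varepsilon^2n+3\varepsilon|H|+2pn\,\Gamma_p(S,H).$$
Dividing by $\varepsilon n/2=pn/4$ gives the stated bound on $\hat R-R$. The loss $1-\ell$ has the same instability, and applying the argument to it bounds $R-\hat R$. ∎

### A.2 Proof of Proposition 3.4

Draw a set $V$ of $2n$ i.i.d. points, and let $S$ be a uniformly random $n$-subset of $V$. Then $S$ has the correct law. We condition on $V$ throughout.

*Step 1: notation.* A *test* $y$ is of one of two kinds.

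- A point $z\in\mathcal Z$. We set $V_y=V$ and $u_y(A)=\ell(z,A)$.
- An element $v\in V$. We set $V_y=V\setminus\{v\}$ and $u_y(A)=\ell(v,A\setminus\{v\})$.

Let $\nu$ be the measure on tests that equals $P$ on the first kind and gives mass $1/n$ to each test of the second kind. Its total mass is $3$, and it does not depend on $S$.

Each test orders $V_y$, and $u_y(A)$ depends only on the first $k$ elements of $A\cap V_y$. Define $s(y,A,H)$ as in Definition 3.2, with $u_y$ in place of $\ell(z,\cdot)$. Then
$$\Gamma_p(S,H)\le\int s(y,S,H)\,d\nu(y).$$

Let $F_y(A)$ consist of the first $2k$ elements of $A\cap V_y$, or all of them if there are fewer. Put $g(y,A,H)=s(y,F_y(A),H)$. The maxima defining $s$ and $g$ agree unless $T$ contains more than $k$ points of $F_y(A)$. By Markov's inequality,
$$|s(y,A,H)-g(y,A,H)|\le2p.\tag{6}$$

Fix tests $y_1,\dots,y_m$. Put $H_0=\emptyset$ and $H_j=H_{j-1}\cup F_{y_j}(A)$, and define
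$$G(A;y_1,\dots,y_m)=\prod_{j=1}^mg(y_j,A,H_{j-1}).$$

We evaluate $G$ by reading the bits $\mathbf 1\{v\in A\}$ in $m$ stages. Stage $j$ scans $V_{y_j}$ in order. It stops when it has met $2k$ ones, including any read at earlier stages, or when $V_{y_j}$ is exhausted. After stage $j$, the ones that have been read are exactly $H_j$, and the first $j$ factors of $G$ are determined.

*Step 2: independent bits.* Suppose first that the bits of $A$ are independent and fair. Condition on the first $j-1$ stages, and write $y=y_j$ and $H=H_{j-1}$. The unread bits are still independent and fair, and $A\setminus H$ is the set of unread ones.

Let $T$ be the random subset of $A\setminus H$ from Definition 3.2, and split it into $T^+$ and $T^-$ according to (A2). For every $T'\subseteq T$, including the empty set,
$$u_y(A\setminus T^+)\le u_y(A\setminus T')\le u_y(A\setminus T^-).$$
Hence, with all expectations conditional on the earlier stages,
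$$\mathbb E\,s(y,A,H)\le\mathbb E\,u_y(A\setminus T^-)-\mathbb E\,u_y(A\setminus T^+).\tag{7}$$

We compare each term on the right with $\mathbb E\,u_y(A)$. The set $A\setminus T^{\pm}$ agrees with $A$ on the bits already read. Its other bits are independent, each with mean $1/2$ or $(1-p)/2$.

The value of $u_y$ is determined by scanning $V_y$ until $k$ ones are met or the list ends. This scan reads at most $k$ new ones. Under fair bits it therefore reads at most $2k$ new bits in expectation. By the chain rule, the Kullback–Leibler divergence from its transcript on $A$ to its transcript on $A\setminus T^\pm$ is at most
$$2k\cdot\mathrm{KL}\Big(\mathrm{Ber}\big(\tfrac12\big)\,\Big\|\,\mathrm{Ber}\big(\tfrac{1-p}2\big)\Big)=-k\log(1-p^2)\le2kp^2.$$
Pinsker's inequality gives $|\mathbb E\,u_y(A\setminus T^\pm)-\mathbb E\,u_y(A)|\le p\sqrt k$.

By (6) and (7), the $j$th factor of $G$ has conditional mean at most $2p\sqrt k+2p\le4p\sqrt k$. So under fair bits,
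$$\mathbb E\,G\le(4p\sqrt k)^m.$$

*Step 3: a subset of fixed size.* Consider a complete transcript of the $m$ stages, with $a$ ones and $b$ zeros. Then $a\le2km\le n/2$. Put $N=2n-a-b$. The ratio of the transcript's probability under a uniform $n$-subset to its probability under fair bits is
$$\frac{\binom{N}{n-a}2^{-N}}{\binom{2n}{n}4^{-n}}.$$
The numerator vanishes unless $N\ge n-a\ge n/2$, and then it is at most $N^{-1/2}\le\sqrt{2/n}$. The denominator is at least $1/(2\sqrt n)$. So the ratio is at most $3$. Since $G$ is a non-negative function of the transcript, integrating over the tests gives
$$\mathbb E\int G(S;y_1,\dots,y_m)\,d\nu^{m}\le3\,(12p\sqrt k)^m.\tag{8}$$

*Step 4: finding $H$.* Suppose that $\int g(y,S,H)\,d\nu(y)>12\lambda p\sqrt k$ for every $H\subseteq S$ with $|H|\le2k(m-1)$. Each of $H_0,\dots,H_{m-1}$ is such a set, and $H_{j-1}$ depends only on $S$ and $y_1,\dots,y_{j-1}$. Integrating out $y_m,y_{m-1},\dots,y_1$ in turn gives
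$$\int G\,d\nu^m\ge(12\lambda p\sqrt k)^m.$$
By (8) and Markov's inequality, this has probability at most $3\lambda^{-m}$. Outside this event, (6) shows that some $H$ of the required size has
$$\Gamma_p(S,H)\le12\lambda p\sqrt k+6p\le18\lambda p\sqrt k.\qquad∎$$

### A.3 Proof of Theorem 3.5

By (A1), a deletion changes the loss only if it removes one of the first $k$ neighbors. Hence $\Gamma_p(S,\emptyset)\le2kp$. Proposition 3.3 with $L=\log(2/\delta)$ gives
$$|\hat R-R|\le\frac{4L+1}{pn}+17kp.$$
Take $p=\sqrt{(4L+1)/(17kn)}$. The right side becomes $34kp$, which is at most $20\sqrt{kL/n}$ because $L\ge\log2$. If this $p$ exceeds $1/2$, then $34kp>1$ and the claim is trivial. ∎

### A.4 Proof of Theorem 3.6

We first show that for every $L\ge1$ and every integer $m\ge1$, with probability at least $1-5e^{-L}$,
$$|\hat R-R|\le54\sqrt{\frac{e^{L/m}\sqrt k\,L}{n}}+\frac{12k(m-1)}n.\tag{9}$$

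Put $\lambda=e^{L/m}$ and $p=\sqrt{L/(29\lambda\sqrt k\,n)}$. If $p>1/2$, the first term of (9) exceeds $1$. If $4km>n$, then $m\ge2$ and the second term is at least $6km/n>1$. In the remaining case, Propositions 3.3 and 3.4 give
$$|\hat R-R|\le\frac{5L}{pn}+145\lambda p\sqrt k+\frac{12k(m-1)}n.$$
This implies (9), since $10\sqrt{29}<54$.

Taking $m=\lceil L\rceil$ proves (2).

For (1), put $\tau=t\sqrt k$ and $L=10^{-4}I(t)$. We may assume $L\ge1$, since otherwise the bound exceeds $1$. Take
$$m=\left\lceil\frac{L}{1+\frac12\log(1+\tau)}\right\rceil.$$
Then $e^{L/m}\le e\sqrt{1+\tau}$ and $k(m-1)/n\le2\cdot10^{-4}t$. Since $\log(1+\tau)\le\tau/\sqrt{1+\tau}$,
$$\frac{e^{L/m}\sqrt k\,L}{n}\le10^{-4}e\,t^2\,\frac{\sqrt{1+\tau}\,\log(1+\tau)}{\tau}\le10^{-4}e\,t^2.$$
The right side of (9) is thus at most $(0.54\sqrt e+0.0024)\,t<t$. ∎

### A.5 Proof of Theorem 3.7

Let $M=\lfloor n/(4k)\rfloor$, so that $n/8\le Mk\le n/4$. Put mass $k/n$ on each of $1,\dots,M$ and the remaining mass on $0$. Let $N_j$ be the number of observations at $j$.

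A point is flagged exactly when fewer than $k$ training points share its location. If $N_0\ge k+1$, then
$$n(\hat R-R)=\sum_{j=1}^M\xi(N_j),$$
where
$$\xi(N)=N\mathbf 1\{N\le k\}-k\mathbf 1\{N<k\}=k\mathbf 1\{N=k\}-(k-N)_+.$$

Let $u=10\max\{t,(\sqrt k/n)^{1/2}\}$. Since $k/n\le t\le10^{-6}$, we have $u\le10^{-2}$ and $n\ge10^6$. Define
$$E=\Big\{\sum_{j=1}^M\xi(N_j)>nu,\quad\Big|\sum_{j=1}^MN_j-Mk\Big|\le\sqrt n\Big\}.$$
On $E$ we have $N_0\ge3n/4-\sqrt n\ge k+1$, and so $\hat R-R>t$.

*Step 1: Poisson counts.* Let $\Pi$ be the law under which $N_1,\dots,N_M$ are independent $\mathrm{Poi}(k)$ variables. Put $q=\Pi(N_1=k)$. Stirling's formula gives $1/(e\sqrt k)\le q\le1/\sqrt k$. Under $\Pi$, the variable $\xi(N_1)$ has mean zero and second moment at most $k^2q+k\le2k^{3/2}$.

Let $\theta=2nu/(Mk)\le16u\le1/2$. Define $Q$ by drawing from $\Pi$ and then resetting each count to $k$, independently with probability $\theta$. Under $Q$:

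- $\sum_j\xi(N_j)$ has mean $2nu$ and variance at most $M(\theta k^2+2k^{3/2})\le2nuk+n\sqrt k/2$;
- $\sum_jN_j$ has mean $Mk$ and variance at most $n/4$.

By Chebyshev's inequality,
$$Q(E^c)\le\frac{2k}{nu}+\frac{\sqrt k}{2nu^2}+\frac14\le\frac12.$$

For one count, the likelihood ratio of $Q$ to $\Pi$ is $1-\theta+\theta/q$ at $k$ and $1-\theta$ elsewhere. Bounding the divergence by its symmetrization,
$$\mathrm{KL}(Q\|\Pi)\le M\theta\log\Big(1+\frac{2\theta}q\Big)\le\frac{2nu}k\log\big(1+32e\,u\sqrt k\big)\le64e\,I(u).$$
The inequality $\mathrm{KL}(Q\|\Pi)\ge Q(E)\log(1/\Pi(E))-\log2$ then gives
$$\Pi(E)\ge\tfrac14\exp\{-128e\,I(u)\}.$$

*Step 2: multinomial counts.* Put $\mu=n-Mk\ge3n/4$. At a count vector in $E$, let $h=n-\sum_{j=1}^MN_j$. Then $h\le n$ and $|h-\mu|\le\sqrt n$. By Stirling's formula, the ratio of the multinomial probability of this vector to its probability under $\Pi$ is
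$$\frac{\mathbb P(\mathrm{Poi}(\mu)=h)}{\mathbb P(\mathrm{Poi}(n)=n)}\ge\frac{\sqrt{2\pi n}}{e\sqrt h}\,e^{-(h-\mu)^2/\mu}\ge\frac15.$$
So $\mathbb P(E)\ge\Pi(E)/5$.

Finally, if $u=10t$ then $I(u)\le100\,I(t)$. Otherwise $I(u)\le nu^2/\sqrt k=100$. In both cases the claim follows. ∎

### A.6 Proof of Corollary 3.9

Write $\sigma(z,A)$ for the score, and put $\sigma_i=\sigma(Z_i,S\setminus\{Z_i\})$. Fix an index $a$. Let $K$ consist of $Z_a$ and its $k$ nearest neighbors among the other observations. Let $B$ be the set of marked points that come no later than the $k$th of these neighbors in the order of $Z_a$.

Because of the marks, this order has no atoms, and two standard facts about order statistics apply [9].

- $P(B)$ is distributed as the $k$th smallest of $n-1$ uniform variables. By the Chernoff bound, $P(B)\le(2k+8L)/(n-1)$ with probability at least $1-e^{-L}$.
- Given the points of $K$ and their indices, the other $n'=n-k-1$ observations are i.i.d. from $P'=P(\cdot\mid B^c)$.

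Condition in this way, which fixes $\sigma_a$. The losses
$$\mathbf 1\{\sigma(z,A\cup K)>\sigma_a\}\qquad\text{and}\qquad\mathbf 1\{\sigma(z,A\cup K)\ge\sigma_a\}$$
satisfy (A1) and (A2) as functions of $(z,A)$. Also $n'\ge\max(4k,2n/3)$. We apply (2) to each loss, with the $n'$ remaining observations and the law $P'$.

Passing from the average over these $n'$ points to the average over all $n$ costs at most $(k+1)/n$. Passing from $P'$ to $P$ costs at most $P(B)$. Both costs are $O(kL/n)$.

A union bound over $a$ has failure probability at most $11ne^{-L}=\delta$. It gives the claimed bound at every threshold $\sigma_a$, for both the strict and the non-strict inequality. The function $r\mapsto\hat R_r$ decreases from $1$ to $0$ and changes only at these thresholds, while $r\mapsto R_r$ is non-increasing with values in $[0,1]$. The bound therefore extends to all $r$. ∎
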